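# How Much Are Stale Gradients Worth under Quadratic Growth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A master that receives gradients with delay $\tau$ can use all of them, as the inertial PIAG method does, or it can wait for a fresh one. We ask whether waiting loses anything. Write the best worst-case rate at large condition number $Q$ as $\exp(-c_\tau k/((\tau+1)\sqrt Q))$, so that waiting achieves $c_0$. For smooth strongly convex problems, $c_\tau$ does not depend on $\tau$. For composite convex problems with quadratic growth around their minimizer, we prove that it does:
$$c_*-c_\tau\asymp\Big(\frac{\log(\tau+2)}{\tau+2}\Big)^6\qquad(\tau\ge0),$$
where $c_*\approx0.8544$. Hence, for large delays, an inertial method that uses stale gradients is strictly faster than every deterministic method that waits.

**Keywords:** linear convergence · inertial method · quadratic growth condition · delayed gradient · oracle complexity

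## 1 Introduction

We study the problem
$$\operatorname*{minimize}_{x\in\mathbb R^d}\ \Phi(x)=F(x)+h(x),\qquad F=\sum_{n=1}^Nf_n,\tag{1}$$
in the master–worker setting of Zhang, Peng, Zhang and Zhu [1]. The $f_n$ are smooth and convex, and $h$ is a convex regularizer. We write $L$ for the sum of the smoothness constants, $\beta$ for the quadratic growth constant of $\Phi$, and $Q=L/\beta$.

### 1.1 The iPIAG Method and the Option of Waiting

At iteration $k$ the master sends a point $x_k$ and receives
$$g_k=\sum_{n=1}^N\nabla f_n(x_{k-\tau_k^n}),\qquad 0\le\tau_k^n\le\tau.$$
The iPIAG method of [1] uses every $g_k$ in a proximal step placed between two inertial steps. It converges linearly under quadratic growth. The master could instead repeat each point $\tau+1$ times and run a synchronous method on the resulting exact gradients. We call this *waiting*.

Known bounds give no reason to do anything else. PIAG needs $O(\tau Q\log(1/\varepsilon))$ iterations [2]. Arjevani, Shamir and Srebro [3] proved a lower bound of order $(\tau+1)\sqrt Q\log(1/\varepsilon)$, which waiting attains. The recent DREAM method [4] reaches this order without idling, up to logarithms, on strongly convex problems.

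Any advantage over waiting must therefore lie in the constant of the exponent. Without delay, the optimal constant under strong convexity is $2$ [7, 8]. Under quadratic growth with a unique minimizer, the best published constant we know for (1) is $2-\sqrt2$, due to Aujol, Dossal and Rondepierre [5]; see also [6].

### 1.2 Our Work and Contributions

We determine how the optimal constant $c_\tau$ depends on the delay. Put
$$M=\tau+1,\qquad \nu=\frac{\tau+2}{\log(\tau+2)}.$$

- Every deterministic method has constant at most $c_*-C^{-1}\nu^{-6}$ (Theorem 2). This includes the undelayed case $\tau=0$.
- A proximal method with $M$ staggered inertial sequences attains $c_*-C\nu^{-6}$ (Theorem 1).
- Waiting is thus strictly suboptimal for large constant delays, although it is optimal against arbitrary bounded delays. The largest delay is not the worst one (Corollary 1).

Several ingredients are borrowed. The basic step modifies that of Auslender and Teboulle [9]. It gains a factor $\sqrt2$ as in optimized gradient methods [10, 11], in a form that follows our recollection of the proximal ITEM method of Upadhyaya, Thomsen, Dieuleveut and Taylor. Lyapunov functions with a negative squared distance appear in [5], and interleaved trajectories are mentioned in [4]. The lower bound uses a resisting oracle [12] and smoothing [13]. Its main new feature is that the oracle changes the speed at which it reveals the minimizer according to where the method has queried.

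Section 2 describes the method, Section 3 proves both bounds, and Section 4 concludes.

### Notations

The letters $C,C_1,\kappa$ denote positive absolute constants, and $C$ may change between lines. We write $m_+=\max\{m,0\}$.

Let $\vartheta$ be the Lane–Emden function of index three:
$$\vartheta''+\tfrac2\xi\vartheta'+\vartheta^3=0,\qquad\vartheta(0)=1,\quad\vartheta'(0)=0.$$
It is even and analytic, and it decreases to a first zero [14]. Let $\xi_*$ be the first positive critical point of $\xi\vartheta(\xi)$, and set
$$c_*=\frac1{\xi_*\vartheta(\xi_*)}\approx0.8544,\qquad H=2c_*^2.$$
The numerical value is not used in any proof.

A *method* knows $L,\beta,\tau,h$ and $x_0$. It chooses $x_k$ and an output $\hat x_k$ deterministically from the answers received before iteration $k$. Function values may accompany the gradients. *Constant delay* means $\tau_k^n\equiv\tau$, with no answer for $k<\tau$.

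**Definition 1.** The constant $c_\tau$ is the supremum of the numbers $c$ with the following property. For every sufficiently large $Q$, some method with constant delay $\tau$ satisfies
$$\|\hat x_k-x^*\|^2\le D\exp\Big(-\frac{ck}{(\tau+1)\sqrt Q}\Big)\|x_0-x^*\|^2$$
for all $k$ and all problems obeying Assumptions 1–3 below. Here $D$ may depend on $c,Q,\tau$, but not on the dimension.

## 2 A Staggered Inertial Proximal Method

Scale the objective so that $\beta=1$ and $L=Q$. One sequence carries two points $z,v$ and two weights $A\ge0$, $B>0$. Its step with parameters $\theta\in(\frac12,1]$ and $\delta>0$ is
$$\begin{aligned}
&A^+=A+\delta,\qquad B^+=B+(A^+)^2-A^2,\qquad \tilde B=(1-\theta)B^++\theta B+\theta\delta A,\\
&x=(Az+\delta v)/A^+,\\
&v^+=\operatorname{prox}_{\delta h/\tilde B}\big(v-(\delta/\tilde B)[\nabla F(x)+A(v-z)]\big),\\
&z^+=x+(\theta\delta/A^+)(v^+-v).
\end{aligned}\tag{2}$$
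The step is *full* if $\delta$ is the positive root of
$$\theta L\delta^2=A^+\big(B+(1-\theta)\delta A\big).\tag{3}$$

**Algorithm 1 (one sequence).** The input is $0\le a_0<a_1\le1$, $B>0$, $z\in\operatorname{dom}h$, $v$, and $\theta_0\in(\frac12,1)$. Start with $A=a_0^2$.

1. Take $\lceil L^{1/4}\rceil$ full steps with $\theta=1$.
2. Take full steps with $\theta=\theta_0$ as long as they keep $A^+\le a_1^2$.
3. Take full steps with $\theta=1$ until $A=a_1^2$, reducing $\delta$ in the last step to hit this value.

The master fixes $\Delta>0$, an integer $n$, and a $C^1$ function $a$ that equals $0$ on $(-\infty,-M\Delta]$, equals $1$ on $[0,\infty)$, and increases strictly in between. For $j\in\mathbb Z$ put
$$\omega_j=e^{j\Delta},\qquad a_j(\lambda)=a(\lambda-j\Delta),\qquad\mathcal B(\lambda)=\sum_j\omega_ja_j(\lambda)^4.$$

**Algorithm 2 (master).** Initialize $v$ and all $z_j$ to $\operatorname{prox}_{h/L}(x_0-\nabla F(x_0)/L)$. For $\lambda=0,\Delta/n,2\Delta/n,\dots$, perform the following *phase*, where $\lambda^+=\lambda+\Delta/n$.

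1. Let $d_j=a_j(\lambda^+)-a_j(\lambda)$. At most $M$ indices have $d_j>0$.
2. For each such $j$, run Algorithm 1 from $(z_j,v)$, between the levels $a_j(\lambda)$ and $a_j(\lambda^+)$, with $B_j=\mathcal B(\lambda)d_j^2/\sum_i\omega_id_i^2$. Call the results $z_j,v_j,B_j^+$.
3. Set $v=\sum_j\omega_jB_j^+v_j/\mathcal B(\lambda^+)$.

The output is the latest $v$. Within a phase, each run sends its queries in its own residue class modulo $M$. Its gradient therefore returns just before its next turn.

## 3 Optimal Linear Convergence with Delay

### 3.1 Assumptions

**Assumption 1.** Each $f_n$ is convex with $L_n$-Lipschitz gradient, and $L=\sum_nL_n$.

**Assumption 2.** The function $h$ is proper, closed and convex.

**Assumption 3.** There is a point $x^*$ with $\Phi(x)-\Phi(x^*)\ge\frac\beta2\|x-x^*\|^2$ for all $x$.

Assumption 3 is the growth condition of [1] with a single minimizer, as in [5]. It does not imply strong convexity.

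### 3.2 Key Lemmas and Main Results

#### 3.2.1 Key Lemmas

Both bounds use one profile. For $\lambda\le0$ let $a_*(\lambda)=c_*\xi\vartheta(\xi)$ with $\xi=\xi_*e^\lambda$, and let $a_*=1$ for $\lambda>0$. Define
$$I_2(a)=\int_{\mathbb R}e^{-\lambda}\dot a^2\,d\lambda,\qquad I_4(a)=\int_{\mathbb R}e^{-\lambda}a^4\,d\lambda.$$
On $[-\infty,0]$ put $A=a_*^2$ and $\mu=\dot a_*/a_*=1+\xi\vartheta'/\vartheta\in[0,1]$. We regard $\mu$ and $b=H\mu^2$ as functions of $A\in[0,1]$.

**Lemma 1.** *We have $I_4(a_*)=HI_2(a_*)$. Moreover $b\in C^1[0,1]$, and*
$$b(1)=0,\qquad-2\le b'\le-1,\qquad b''\le-\kappa/\mu,\qquad b+2A+Ab'=H\mu.$$
*In particular $b\ge1-A$ and $1\le H\le2$.*

*Proof.* For $\lambda<0$ the Lane–Emden equation reads $\ddot a_*=\dot a_*-2a_*^3/H$. Hence
$$\tfrac d{d\lambda}\big[e^{-\lambda}(a_*^4+H\dot a_*^2)\big]=e^{-\lambda}(H\dot a_*^2-a_*^4).$$
Integration over $(-\infty,0]$ gives the first claim.

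Next, $\dot A=2\mu A$ and $\dot\mu=\mu-\mu^2-2A/H$. Thus $b'=H\dot\mu/A=-1-y$, where $y=1-H\mu(1-\mu)/A\le1$. This gives $b+2A+Ab'=H\mu$. Differentiation yields $\dot y=1+y-4\mu y$, that is, $\frac d{d\lambda}(e^{-\lambda}A^2y)=e^{-\lambda}A^2$. Therefore
$$y(\lambda)=\int_0^\infty\exp\Big(t-4\int_{\lambda-t}^\lambda\mu\Big)dt>0.$$
It follows that $-\dot\mu\ge A/H$. Since $A(\lambda-t)\ge e^{-2t}A(\lambda)$,
$$\dot y\ge4\int_0^\infty\big(\mu(\lambda-t)-\mu(\lambda)\big)e^{-3t}dt\ge2\kappa A.$$
Finally, $b''=-\dot y/(2\mu A)$. ∎

The next lemma is the descent estimate.

**Lemma 2.** *Fix $a_0,a_1,B,\theta_0$ and let $L\to\infty$. Algorithm 1 takes at most $(2\sqrt{\theta_0}+o(1))(a_1-a_0)\sqrt{L/B}$ steps. For large $L$, the final value of*
$$A\big(\Phi(z)-\Phi(x^*)\big)-\tfrac12A^2\|z-x^*\|^2+\tfrac12B\|v-x^*\|^2$$
*is at most its initial value.*

*Proof.* The weight $B$ increases, by at most $1$ in total. By (3), a full step has $\delta^2/A^+\asymp1/L$ and increases $\sqrt A$ by at least $\frac12\sqrt{B/(\theta L)}$. Stage 3 takes $O(1)$ steps, so the count follows. Throughout stage 2 we also have $\delta/A=O(L^{-1/4})$.

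Assume $x^*=0$ and $F(0)=h(0)=0$. Let $x^-$ be the previous query, with $x^-=z$ at the start. Write $G=\nabla F(x)$, $G^-=\nabla F(x^-)$, and
$$\hat F=F(x^-)+\langle G^-,z-x^-\rangle+\tfrac L2\|z-x^-\|^2\ge F(z).$$
It suffices to show that no step increases
$$E=A(\hat F+h(z))-\tfrac12\|Az\|^2+\tfrac B2\|v\|^2.$$

Put $w=v^+-v$, $\bar v=v+\theta w$, $P=A(v-z)$ and $u=G-G^--L(z-x^-)$. Then $A^+z^+=Az+\delta\bar v$, and
$$\tilde Bw+\delta(G+P+s^+)=0\quad\text{for some }s^+\in\partial h(v^+).\tag{4}$$
The standard inequality $F(x^-)\ge F(x)+\langle G,x^--x\rangle+\frac1{2L}\|G-G^-\|^2$ gives
$$\hat F\ge F(x)+\langle G,z-x\rangle+\tfrac1{2L}\|u\|^2.$$
Together with $F(x)\le\langle G,x\rangle$, this yields
$$A^+\hat F^+-A\hat F\le\delta\langle G,\bar v\rangle+\frac{L\theta^2\delta^2}{2A^+}\|w\|^2-\frac A{2L}\|u\|^2.\tag{5}$$
By direct expansion, the two quadratic terms of $E$ change by
$$\langle\tilde Bw+\delta P,\bar v\rangle+\tfrac12\big((1-\theta)^2B^+-\theta^2B\big)\|w\|^2.\tag{6}$$
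By convexity, $Ah(z)$ increases by at most $\delta h(\bar v)$.

If $\theta=1$, then $h(\bar v)\le\langle s^+,\bar v\rangle$. Now (4)–(6) give $E^+-E\le\frac12(L\delta^2/A^+-B)\|w\|^2\le0$.

Let $\theta<1$. In any step, $P^+=P+(A^+-\theta\delta)w$ and $\tilde B-\delta(A^+-\theta\delta)=B+(1-\theta)\delta A$. So a full step satisfies $L(z^+-x)=-(G+P^++s^+)$. The preceding step was full, and hence $u=G+P+s$ with $s\in\partial h(v)$. By (4), $\delta(s^+-s)=-\tilde Bw-\delta u$. Also
$$h(\bar v)\le h(v^+)-(1-\theta)\langle s,w\rangle\le\langle s^+,\bar v\rangle+(1-\theta)\langle s^+-s,w\rangle.$$
Adding the three estimates and maximizing over $u$, we obtain
$$E^+-E\le\Big[\frac{L\theta^2\delta^2}{2A^+}+\frac{(1-\theta)^2B^+-\theta^2B}2-(1-\theta)\tilde B+\frac{(1-\theta)^2L\delta^2}{2A}\Big]\|w\|^2.$$
By (3), the bracket equals $-B(1-\theta)(2\theta-1)/(2\theta)+o(1)$, which is negative. ∎

In the lower bound, the oracle maintains a profile close to $b$, and each query forces it to lower that profile near only one value of $A$. The following lemma turns the freedom at all other values into a slowdown. Define
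$$\mathcal L\chi=(1-2\mu)\chi-2\mu A\chi_A.$$

**Lemma 3.** *There is $T=T(\tau)$ such that, for any $A_1,\dots,A_M\in[0,1]$, there are functions $q(\lambda)$ and $\chi(\lambda,A)$ on $\lambda\ge0$, vanishing for $\lambda\ge T$, with $\chi(\lambda,\cdot)\in C^1[0,1]$ and*

1. *$\chi_\lambda=\mathcal L\chi+2qb$ and $\int_0^\infty q=-1$;*
2. *$\chi(0,A_i)\le0$ for all $i$;*
3. *$|q|+|A\chi_A|\le C\nu^3/T$, $\ |\chi|\le C\nu^3b/T$, and $|\chi_{AA}|\le C\nu^4/(T\mu)$;*
4. *$q'$ and $\chi_{\lambda\lambda}$ are bounded in terms of $\tau$ alone.*

*Proof.* Write $A=a_*(-s)^2$ and $X=e^{-2s}$, where $s\in[0,\infty]$. Since $\vartheta$ is even and analytic, $A=X\alpha(X)$ with $\alpha$ smooth and positive on $[0,1]$. We have $A_X=\alpha\mu$ and $\mu\asymp1-X\asymp\min\{1,s\}$.

The function $\gamma(X)=\alpha b$ is smooth on $[0,1]$, positive on $[0,1)$, and has an exactly double zero at $1$. Extend it by zero for $X>1$. For smooth $q$ supported in $[0,T]$, set
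$$\Theta(\lambda,X)=-2\int_0^\infty q(\lambda+u)e^u\gamma(Xe^{2u})\,du,\qquad\chi=\Theta/\alpha.$$
Integration by parts gives $\Theta_\lambda=-\Theta-2X\Theta_X+2q\gamma$. Since $X\alpha'/\alpha=\mu-1$, this is the equation in item 1.

Let $K(s)=e^{-s}\gamma(e^{-2s})$. Then $\Theta(0,e^{-2s})=-2e^s(K*q)(s)$. For item 2 it suffices that $K*q\ge0$ at the finite points $s_i$ corresponding to the $A_i$, and for all large $s$. The case $A_i=0$ then follows by continuity.

*One window.* We have $K(0)=K'(0)=0$, $K''(0+)>0$, and $|K'''(s)|\le Ce^{-s}$ for $s>0$. Fix a smooth probability density $\pi$ supported in $[0,\frac12]$, and let $J=K*\pi$. Then $0\le J\le C_1e^{-s}$, and $J\ge e^{-s}/C_1$ for $s\ge1$. Choose $\ell$ with $e^{\ell-4}\ge3C_1^2$, so that
$$J(s-\ell+2)\ge3J(s-2)\quad\text{for }s\notin[2,\ell-1].$$

Suppose that $[2,\ell-1]$ contains at most $C\nu$ of the $s_i$. Mollify the indicator of small intervals around them, of length proportional to $1/\nu$. This gives a smooth $\rho\ge0$, supported in $[1,\ell]$ and equal to $3C_1$ at these points, with $|\rho^{(j)}|\le C\nu^j$ for $j\le5$ and with $\int\rho$ below any prescribed absolute constant. Put
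$$q_0=\pi-3\pi(\cdot-2)+\pi(\cdot-\ell+2)+\rho'''/K''(0+).$$
Then $\int q_0=-1$. Moreover $K*\rho'''=K''(0+)\rho+K'''*\rho$, where $K'''$ is the classical derivative on $s>0$. If $\int\rho$ is small enough, $|K'''*\rho|\le K''(0+)J$. Hence
$$K*q_0\ge\rho-3J(\cdot-2)+J(\cdot-\ell+2).$$
This is nonnegative at every $s_i$ and everywhere outside $[2,\ell-1]$.

*Many windows.* Let $n=\lceil\log(\tau+2)/(10\ell)\rceil$ and $T=n\ell$, so $e^{5T}\le C\nu$. Split $[0,T)$ into $n$ windows of length $\ell$. At least half contain at most $2M/n\le C\nu$ of the $s_i$. Carry out the construction, translated, in each such window, and let $q$ be the average. Items 1, 2 and 4 hold, and
$$\|q\|_\infty\le C\nu^3/T,\qquad\sup_u\Big|\int_0^uq\Big|\le C\nu^2.$$

*Estimates.* Only $u\le\min\{s,T\}$ contributes to $\Theta$, and $\Theta=\Theta_X=0$ at $X=1$. Differentiating twice under the integral and integrating back gives
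$$|\partial_X^j\chi|\le C\|q\|_\infty e^{5T}\mu^{3-j}\qquad(j=0,1,2).$$
As $A_X=\alpha\mu$, this proves the $C^1$ property and the bound on $\chi_{AA}$.

For $s\le1$ the factor $e^{5T}$ can be omitted, which proves the remaining bounds there. For $s\ge1$, both $\mu$ and $b$ are bounded below. One integration by parts in $u$ gives $|\Theta|+|X\Theta_X|\le C\nu^2e^T\le C\nu^3/T$, which completes item 3. ∎

The last lemma describes one answer of the oracle. Let $r\to0$, $L=H/r^2$ and $\tilde r\in[r/2,2r]$. Let $\tilde b$ range over a bounded subset of $C^1[0,1]$, with $\tilde b''\le-\kappa/2$, and put $\tilde m=\tilde b+2A+A\tilde b'$. For a subspace $U$ and a unit vector $e\perp U$, define the finite convex function
$$\psi(x)=\sup_{A\in[0,1],\,w\in U}\Big\{m+2A\langle w,x\rangle-m_+\frac{\langle e,x\rangle}{\sqrt{\tilde r}}\Big\},\qquad m=m(A,w)=\tilde b(A)+A-A\|w\|^2.\tag{7}$$

**Lemma 4.** *Let $\phi$ be $\psi$, or the maximum of $\psi$ and a finite convex function that depends only on the projection onto $U$. For $x\in U$, let $p=\operatorname{prox}_{\phi/L}(x)$ and $S=\|p-\sqrt{\tilde r}e\|^2+1-\tilde r$. Then $p\in U+\mathbb Re$, and there is $A_p\in[0,1]$ such that, for all $A\in[0,1]$,*
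$$\phi(p)\ge AS+\tilde b(A)+\frac\kappa4(A-A_p)^2-\frac{\tilde m(A_p)^2}{L\tilde r}-O(r^{3/2}).$$
*The error is uniform in $x$, $U$ and the other function.*

*Proof.* Since $\phi$ depends only on the projection onto $U+\mathbb Re$, we have $p=\bar p+\zeta\sqrt{\tilde r}e$ with $\bar p\in U$. With $\sigma=1+\|\bar p\|^2$,
$$\psi(p)=\sup_{A,w}\{A\sigma+\tilde b(A)-A\|w-\bar p\|^2-\zeta m_+\}.\tag{8}$$
This is nonincreasing and $O(1)$-Lipschitz in $\zeta$. Since $\zeta$ minimizes $\phi+\frac12L\tilde r\zeta^2$ for fixed $\bar p$, we get $0\le\zeta\le O(r)$. In particular $S\le\sigma$.

Let $A_p$ maximize $A\sigma+\tilde b(A)$, with maximum $W$, and put $m_0=m(A_p,\bar p)_+$. Strong concavity gives
$$W\ge A\sigma+\tilde b(A)+\tfrac\kappa4(A-A_p)^2.$$
On the range $0\le\zeta\le O(r)$, the supremum (8) can therefore be restricted to pairs with $|A-A_p|=O(\sqrt r)$ and $A\|w-\bar p\|^2=O(r)$.

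These pairs have $m_+\le m_0+O(\sqrt r)$. This is immediate if $\|\bar p\|$ is bounded. If $\|\bar p\|$ exceeds a suitable constant, then $A_p=1$ and $m\le0$.

Repeating the Lipschitz argument gives $L\tilde r\zeta\le m_0+O(\sqrt r)$. Hence
$$\phi(p)\ge W-\zeta m_0\ge W-m_0^2/(L\tilde r)-O(r^{3/2}).$$
Finally, $A_p(\sigma+\tilde b'(A_p))\ge0$ by optimality, so $m_0\le|\tilde m(A_p)|$. ∎

#### 3.2.2 Main Results

For Algorithm 2 we use the Lyapunov function
$$\Psi=\sum_j\omega_j\Big[a_j^2\big(\Phi(z_j)-\Phi(x^*)\big)-\tfrac12a_j^4\|z_j-x^*\|^2\Big]+\tfrac12\mathcal B\|v-x^*\|^2.$$

**Theorem 1.** *For all $\tau\ge0$, we have $c_\tau\ge c_*-C\nu^{-6}$.*

*Proof.* Since $c_\tau\ge0$, we may assume that $M$ is large. In each phase, $\sum_j\omega_jB_j=\mathcal B(\lambda)$ and $\sum_j\omega_jB_j^+=\mathcal B(\lambda^+)$. Because $\mathcal B(\lambda+\Delta)=e^\Delta\mathcal B(\lambda)$, only finitely many scalar inputs to Algorithm 1 occur.

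For large $Q$, Lemma 2 and convexity of the squared norm show that no phase increases $\Psi$. Each bracket in $\Psi$ is nonnegative by Assumption 3. The initial proximal step gives $\Psi\le D\|x_0-x^*\|^2$, with $D$ depending only on $Q$ and the parameters. Thus
$$\|v-x^*\|^2\le2D\|x_0-x^*\|^2/\mathcal B(\lambda).$$

By Lemma 2, a phase takes at most
$$M\big(2\sqrt{\theta_0}+o(1)\big)\Big(Q\sum_j\omega_jd_j^2\big/\mathcal B\Big)^{1/2}$$
iterations, and $n$ phases multiply $\mathcal B$ by $e^\Delta$. Define the $\Delta$-periodic functions
$$\Sigma_2=\Delta e^{-\lambda}\sum_j\omega_j\dot a_j^2,\qquad\Sigma_4=\Delta e^{-\lambda}\sum_j\omega_ja_j^4.$$
Their means are $I_2(a)$ and $I_4(a)$. Let $Q\to\infty$, then $n\to\infty$ and $\theta_0\downarrow\frac12$. With Cauchy–Schwarz we obtain
$$c_\tau^{-2}\le2\Big(\operatorname{mean}\sqrt{\Sigma_2/\Sigma_4}\Big)^2\le2I_2(a)\operatorname{mean}(1/\Sigma_4).\tag{9}$$

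Take $\Delta=6\log M/M$. Let $a$ be $a_*$ times a smooth cutoff of fixed shape that rises from $0$ to $1$ on $[-M\Delta,1-M\Delta]$. Since $a_*$ and $\dot a_*$ are $O(e^\lambda)$, this changes $I_2$ and $I_4$ by $O(M^{-6})$.

The function $e^{-\lambda}a^4$ is $C^1$ and decays exponentially, and its second derivative has total variation bounded independently of $M$. Its Fourier transform is therefore $O(|\omega|^{-3})$. Poisson summation gives $\Sigma_4=I_4(a)+O(\Delta^3)$. The error has mean zero, so
$$\operatorname{mean}(1/\Sigma_4)=1/I_4(a)+O(\Delta^6).$$
Now (9) and Lemma 1 give $c_\tau^{-2}\le c_*^{-2}+O(\Delta^6)$. ∎

**Theorem 2.** *For all $\tau\ge0$, we have $c_\tau\le c_*-C^{-1}\nu^{-6}$. This holds already for $h=0$.*

*Proof.* Fix a method and take $x_0=0$. Given $Q$, scale so that $L=2(Q-1)$, and put
$$r=\sqrt{H/L}=\frac{c_*}{\sqrt{Q-1}},\qquad\varepsilon=\varepsilon_0\nu^{-6},$$
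where $\varepsilon_0$ is a small absolute constant. The symbols $O$ and $o$ refer to $r\to0$ with $\tau$ fixed. They are uniform in the method, in $t$ and in $A$.

*Step 1: the oracle.* Round $t$ consists of the queries $x_{tM},\dots,x_{tM+M-1}$. They depend only on answers from earlier rounds. We play $n$ rounds in dimension $n(M+1)+2$.

Each earlier round $j$ has produced a pair $(q^j,\chi^j)$ from Lemma 3. Define
$$q_t=\tfrac12+r\sum_{j<t}q^j((t-1-j)r),\qquad\chi_t=\tfrac12+r\sum_{j<t}\chi^j((t-1-j)r,\cdot),$$
$$r_t=r(1+\varepsilon q_t),\qquad b_t=b+\varepsilon\chi_t,\qquad m_t=b_t+2A+Ab_t'.$$
At most $T/r+1$ terms of each sum are nonzero. Hence
$$|q_t|+|\chi_t|+|A\chi_t'|\le C\nu^3,\qquad|\chi_t''|\le C\nu^4/\mu.\tag{10}$$
For small $\varepsilon_0$ we have $r_t\in[r/2,2r]$, $b_t''\le-\kappa/2$ and $b_t(1)\ge0$. Since $H\mu^2\ge1-A$, the $b_t$ are bounded in $C^1$, and the functions $m_t$ and $\chi^j(0,\cdot)$ are equicontinuous.

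Let $U_t$ be spanned by all queries through round $t$ and by $e_0,\dots,e_{t-1}$. Choose a unit vector $e_t\perp U_t$. Starting from $y_0=0$ and $R_0=1$, set
$$y_{t+1}=y_t+R_t\sqrt{r_t}\,e_t,\qquad R_{t+1}^2=(1-r_t)R_t^2.$$
Let $\psi_t(x)=R_t^2\psi((x-y_t)/R_t)$, where $\psi$ is (7) with the data $U_t,e_t,b_t,r_t$. Let $\phi_t=\max_{j\le t}\psi_j$.

To a query $x$ of round $t$, associate the point $p=\operatorname{prox}_{\phi_t/L}(x)$. Answer with the value $\phi_t(p)+\frac L2\|x-p\|^2$ and the gradient $L(x-p)$. After rescaling, Lemma 4 gives $M$ numbers $A_p$. Applying Lemma 3 to them defines $(q^t,\chi^t)$.

*Step 2: evolution of the profile.* We have $\mathcal L1+2b\ge1-2\mu+2\mu^2\ge\frac12$. Lemma 3 therefore gives
$$\chi_{t+1}-\chi_t\le r\big[\chi^t(0,\cdot)+\mathcal L\chi_t+2q_tb-\tfrac14\big]+O(r^2).$$
By Lemma 1, $m_t=H\mu+\varepsilon(\chi_t+A\chi_t')$. Expanding in $\varepsilon$ and using (10),
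$$\Big|r_tb_t-\frac{m_t^2}{Lr_t}-\varepsilon r(\mathcal L\chi_t+2q_tb)\Big|\le C\varepsilon^2\nu^6r\le\frac{\varepsilon r}{16}.$$
Thus, for small $r$,
$$(1-r_t)b_{t+1}\le b_t-\frac{m_t^2}{Lr_t}+\varepsilon r\big[\chi^t(0,\cdot)-\tfrac18\big].\tag{11}$$
Also $m_t^2/(Lr_t)\ge r(b/4-C\varepsilon^2\nu^6)$ and $\varepsilon\chi^t(0,\cdot)\le b/4$. So (11) implies
$$(1-r_t)b_{t+1}\le b_t\quad\text{on }[0,1].\tag{12}$$

*Step 3: earlier answers remain valid.* Let $p$ come from round $t$. By orthogonality, $S=\|p-y_j\|^2+R_j^2$ is the same for all $j>t$. We claim that
$$\phi_t(p)\ge AS+R_j^2b_j(A)\qquad(j>t,\ A\in[0,1]).\tag{13}$$
By (12), it suffices to treat $j=t+1$. Apply Lemma 4 and distinguish two cases.

- If $|A-A_p|\ge r^{1/3}$, the term $\frac\kappa4(A-A_p)^2$ exceeds the $O(r)$ loss. Then (12) gives (13).
- If $|A-A_p|<r^{1/3}$, then $\chi^t(0,A)\le o(1)$ and $m_t(A)=m_t(A_p)+o(1)$. The margin $\varepsilon r/8$ in (11) absorbs the resulting $o(r)$ errors, and (13) follows.

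Since $p\in U_j$, formula (8) gives $\psi_j(p)=\max_A\{AS+R_j^2b_j(A)\}\le\phi_t(p)$ for $t<j<n$.

*Step 4: the hard problem.* Choose a unit vector $e_n$ orthogonal to all queries, to all earlier $e_t$, and to $\hat x_{nM}$. Put
$$x^*=y_n+R_ne_n,\qquad\phi=\max\{\phi_{n-1},\|\cdot-x^*\|^2\},\qquad F(x)=\min_p\{\phi(p)+\tfrac L2\|x-p\|^2\}.$$
At $x^*$, each affine function defining $\psi_t$ equals $R_t^2(m-m_+)\le0$. Hence $\phi(x^*)=F(x^*)=0$. The function $F$ is convex and $L$-smooth, and $F(x)\ge\frac L{L+2}\|x-x^*\|^2$. With $f_1=\dots=f_N=F/N$, the assumptions hold with condition number $Q$.

For a point $p$ from round $t$, we have $S=\|p-x^*\|^2$. Step 3, including (13) at $A=1$, shows that $\phi(p)=\phi_t(p)$. Since $\phi\ge\phi_t$, the point $p$ is also the proximal point for $\phi$. All answers were therefore the true values and gradients of $F$.

Finally, $\int q^j=-1$ gives $\sum_{t<n}q_t\le-n(\frac12-O(r))+O(1/r)$. We have $\|x_0-x^*\|=1$, and for small $r$,
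$$\|\hat x_{nM}-x^*\|^2\ge R_n^2=\prod_{t<n}(1-r_t)\ge\exp\big(-nr(1-\varepsilon/3)-O(1)\big).$$
Letting $n\to\infty$ and then $Q\to\infty$ gives $c_\tau\le c_*(1-\varepsilon/3)$. ∎

**Corollary 1.**

1. *There is an absolute constant $C$ such that $c_{\tau'}>c_\tau$ whenever $\tau'+2\ge C(\tau+2)$. In particular, for every large constant delay, Algorithm 2 has a strictly larger exponent than any method that waits.*
2. *If the delays are arbitrary in $\{0,\dots,\tau\}$, as in [1], the optimal constant is exactly $c_0$. For large $\tau$, this case is strictly harder than the constant delay $\tau$.*

*Proof.* A method that waits is an undelayed method slowed by the factor $M$, so the optimal constant for waiting is $c_0$. Item 1 now follows from Theorems 1 and 2.

Waiting works for all delays bounded by $\tau$. Conversely, the delays $\tau_k^n=k\bmod M$ reveal answers only at $x_0,x_M,x_{2M},\dots$, so no method exceeds $c_0$. ∎

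**Remark (strong convexity).** For $h=0$ and strongly convex $F$, the constant is $2$ for every $\tau$. Waiting attains it with the triple momentum method, whose squared error is $O((1-Q^{-1/2})^{2k})$ [8].

For the converse, repeat the construction of Theorem 2 with $r_t=r=\sqrt{8/L}=2/\sqrt{Q-1}$ and
$$\psi_t(x)=\|x-y_t\|^2+3R_t^2-4R_t\langle e_t,x\rangle/\sqrt r.$$
Here $\psi_t(x^*)=0$ and $0\le\langle e_t,p\rangle\le4R_t/(L\sqrt r)$. Consequently $\phi_t(p)\ge S+2R_{t+1}^2\ge\psi_j(p)$ for $j>t$. Step 4 then produces a strongly convex $F$ with condition number $Q$ and error at least $(1-r)^n$.

## 4 Conclusion

Replacing strong convexity by quadratic growth changes the value of asynchrony. Under strong convexity, waiting attains the optimal exponent. Under quadratic growth, a sufficiently deeper pipeline always gives a strictly better exponent per round trip, and the remaining deficit has exact order $(\log\tau/\tau)^6$.

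The results concern deterministic methods, unrestricted dimension and large $Q$, and the gain is a bounded factor in the exponent. We have not computed any individual $c_\tau$ or decided whether $c_1>c_0$. Theorem 2 applies to the full class of [1], while Theorem 1 uses uniqueness of the minimizer.
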